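\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\vq}{\mathbf{q}}
\newcommand{\vr}{\mathbf{r}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
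\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\bom}{\boldsymbol{\omega}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\nk}[1]{\left\|#1\right\|_{K}}

\title{The Optimal Speedup of Decentralized Stochastic Gradient Methods\\ for Non-convex Problems with Unbalanced Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many rounds $n$ nodes need to find an $\epsilon$-stationary point of a sum of non-convex functions from stochastic gradients, when every node has its own smoothness constant and its own variance. The leading term is $\Theta(Q\Delta/\epsilon^4)$ on every connected network, where $\Delta$ is the initial gap and $Q$ is an explicit function of the constants. The upper bound is attained by decentralized stochastic gradient tracking with a second-order filter at each node. The lower bound holds for all randomized algorithms, and the two agree up to an absolute constant. It follows that centralized mini-batch SGD, the usual benchmark for decentralized methods, can be suboptimal by an arbitrarily large factor. For empirical risk minimization in which the nodes hold fractions $p_1\ge\dots\ge p_n$ of the data, the best possible speedup over one node is $\Theta\big((\sum_i i^{1/3}p_i^2)^{-3/2}\big)$. This settles a question of Zhang and You on when linear speedup is impossible. For example, a single node with a fraction $p$ of the data limits the speedup to order $1/p$ for proportional batch sizes, $1/p^2$ for mini-batch SGD, and $1/p^3$ for an optimal method.
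\end{abstract}

\section{Introduction}

\subsection{Speedup with unbalanced nodes}

Consider $n$ nodes, joined by a connected graph $\cG$ with node set $\cV=\{1,\dots,n\}$, that cooperate to solve
\begin{equation}\label{obj}
\operatorname*{minimize}_{\vx\in\R^d}\ f(\vx)=\sum_{i=1}^n f_i(\vx).
\end{equation}
The functions are smooth and may be non-convex. In one \emph{round}, each node $i$ computes one stochastic gradient (SG) of $f_i$ and exchanges messages with its neighbors. The main example is empirical risk minimization (ERM), where $f_i$ is the total loss on a local dataset of $N_i$ samples. We write $N=\sum_iN_i$ and $p_i=N_i/N$.

A central reason for using $n$ nodes is to finish $n$ times sooner. This \emph{linear speedup} is usually proved by showing that a decentralized method keeps pace with centralized mini-batch SGD, with all nodes sharing one smoothness bound and one variance bound. In their study of decentralized stochastic gradient tracking (DSGT), Zhang and You \cite[Section 5.3]{ZY} pointed out that such proofs presuppose balanced nodes. Their own speedup estimate is of order
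\begin{equation}\label{zy}
\frac{1}{\max_i p_i}\cdot\frac{L_c}{n\max_iL_i},
\end{equation}
where $L_i$ and $L_c$ are the smoothness constants of $f_i$ and $f$. It deteriorates when the dataset sizes or the smoothness constants differ. They suggested that the speedup might then be sublinear for every decentralized algorithm, and supported this with a degenerate example.

We ask what the best possible speedup is for a given collection of unbalanced nodes, and which algorithm achieves it.

\subsection{Our contributions}

We find the minimax number of rounds for arbitrary local smoothness constants $L_i$, global smoothness constant $L_c$ and local variances $\sigma_i^2$. Let $\sigma^2=\sum_i\sigma_i^2$ and $f(0)-\inf f\le\Delta$. Reaching $\E\|\nabla f(\vx)\|^2\le\epsilon^2$ takes
\begin{equation}\label{main}
\Theta\Big(\frac{Q\Delta}{\epsilon^4}+\frac{\sigma^2+L_c\Delta}{\epsilon^2}\Big)
\end{equation}
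rounds. This holds on the complete graph whenever $\epsilon^2\le cL_c\Delta$, and on every connected graph once $\epsilon$ is below an explicit threshold. The hidden constants are absolute. When $L_c=\sum_iL_i$, the coefficient is
\[
Q=\Big(\sum_{i=1}^n\big(\Lambda_iL_i\sigma_i^4\big)^{1/3}\Big)^{3/2},\qquad
\Lambda_i=\sum_{j:\ \sigma_j^2/L_j\,\ge\,\sigma_i^2/L_i}L_j .
\]
For smaller $L_c$ the same formula applies after the $L_i$ are truncated as in Section \ref{sec_alg}.

The corresponding coefficient for mini-batch SGD is $L_c\sigma^2$, and no method that uses only the sum of the local SGs at a common point can improve on it. We always have $Q\le L_c\sigma^2$, and the ratio can be arbitrarily small even with two nodes. Matching centralized SGD is therefore not enough for optimality.

For ERM with $p_1\ge\dots\ge p_n$, \eqref{main} gives the optimal speedup
\[
S=\Theta\Big(\Big(\sum_{i=1}^n i^{1/3}p_i^2\Big)^{-3/2}\Big).
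\]
Thus unbalanced data can rule out linear speedup for every algorithm, as suggested in \cite{ZY}, but much more imbalance is needed than \eqref{zy} indicates. For sizes $p_i\propto i^{-a}$, linear speedup is possible if and only if $a<2/3$. Mini-batch SGD needs $a<1/2$, and \eqref{zy} needs $a=0$. Unequal smoothness constants alone never prevent linear speedup at high accuracy.

The proofs use two ideas. In the algorithm, each node filters its SGs so that the errors of nodes with different memory lengths occupy different frequency bands. In the lower bound, we build a chain whose links open only when the algorithm has estimated many hidden vectors at once. These vectors change at different rates along the chain.

\subsection{Related work}

DSGT is due to Pu and Nedi\'c \cite{PN}. Its non-convex analysis in \cite{ZY} was complemented and sharpened in \cite{XKK,KLS,AY}. As in the work on decentralized SGD \cite{Lian}, the goal there is the leading term of mini-batch SGD. For a common smoothness bound and a common variance bound, that term is optimal by the lower bounds of \cite{Arj,LD,Yuan}.

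The closest results allow some differences between nodes. Tyurin and Richt\'arik \cite{TR1,TR2} obtain optimal time complexities for workers with different speeds. They assume smoothness of $f$ alone, and their optimal methods are of mini-batch type. Chen, Wei and Luo \cite{CWL} allow different variances under a common smoothness bound. They minimize the total number of samples by choosing node-specific batch sizes, and prove a matching bound for linear-span algorithms with a direct sum of hard functions. These works do not exploit different local smoothness constants. Our result is consistent with them, since $Q=L_c\sigma^2$ when all $L_i$ are large.

Several of our tools are borrowed. The bias--variance view of momentum appears in \cite{CM}, and momentum with a common parameter has been combined with gradient tracking in \cite{MT}. Gradient sliding \cite{LO} treats summands of different smoothness on different time scales in convex problems. Our filter is Brown's double exponential smoothing \cite{Brown}, and Lemma \ref{lem_orth} is an elementary inequality of Littlewood--Paley type \cite{Stein}. Chains with flat regions, random hidden directions and soft projections come from \cite{CDHS,Arj}. Recent lower bounds make each stage of a chain wait for the discovery of a hidden direction, in finite-sum \cite{PTJ} and zeroth-order \cite{XY,Zetal} optimization, and \cite{Zetal} also uses a clock coordinate. Our construction makes each stage depend on hidden vectors from many time scales, which is what produces the exact coefficient $Q$.

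\medskip\noindent{\bf Notations}~~~We use $\|\cdot\|$ for the Euclidean and spectral norms and $\bone$ for the all-ones vector, and set $J=\frac1n\bone\bone^{\mathsf T}$. A function is $L$-smooth if its gradient is $L$-Lipschitz. The diameter of $\cG$ is $D_\cG$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. For a random sequence of vectors, $\nk{\va}^2=\sum_{k=0}^{K-1}\E\|\va_k\|^2$. For sequences of matrices we use the Frobenius norm in this sum.

\section{The Filtered DSGT algorithm (F-DSGT)}\label{sec_alg}

F-DSGT is listed in Algorithm \ref{alg}. It uses a weight matrix $W$ with $W\bone=W^{\mathsf T}\bone=\bone$ and $[W]_{ij}=0$ for distinct non-adjacent nodes. The updates of $\vx_{i,k}$ and $\vy_{i,k}$ are those of DSGT. The difference is that the tracked quantity is a filtered gradient $\vm_{i,k}$, whose memory length $\tau_i$ depends on the node. Stacking the local vectors as rows gives
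\begin{equation}\label{compact}
X_{k+1}=W(X_k-n\gamma Y_k),\qquad Y_{k+1}=WY_k+M_{k+1}-M_k .
\end{equation}
The exact averages in the first and last steps take at most $2D_\cG$ rounds each along a shortest-path tree. The whole run takes at most $2K+4D_\cG$ rounds.

\begin{algorithm}[t]
\caption{F-DSGT, as executed by node $i$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Stepsize $\gamma$, memory length $\tau_i>0$, weight matrix $W$, horizon $K$.
\STATE Set $\vx_{i,0}=0$. Let $\va_{i,0}=\vb_{i,0}=\vm_{i,0}$ be the average of $K$ SGs of $f_i$ at $0$. Set $\vy_{i,0}=\frac1n\sum_j\vm_{j,0}$.
\FOR{$k=0,\dots,K-2$}
\STATE Exchange $(\vx_{i,k},\vy_{i,k})$ with the neighbors and set $\vx_{i,k+1}=\sum_j[W]_{ij}(\vx_{j,k}-n\gamma\vy_{j,k})$.
\STATE Compute an SG $\vg_{i,k+1}$ of $f_i$ at $\vx_{i,k+1}$ and filter it:
\[
\va_{i,k+1}=\frac{\tau_i\va_{i,k}+\vg_{i,k+1}}{1+\tau_i},\quad
\vb_{i,k+1}=\frac{\tau_i\vb_{i,k}+\va_{i,k+1}}{1+\tau_i},\quad
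\vm_{i,k+1}=2\va_{i,k+1}-\vb_{i,k+1}.
\]
\STATE Set $\vy_{i,k+1}=\sum_j[W]_{ij}\vy_{j,k}+\vm_{i,k+1}-\vm_{i,k}$.
\ENDFOR
\STATE Output $\bar\vx_k=\frac1n\sum_j\vx_{j,k}$ for a common, uniformly random $k\in\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Memory length adapted to each node}

Informally, averaging over $\tau_i$ iterations lowers the variance at node $i$ to about $\sigma_i^2/\tau_i$ and causes a lag proportional to $L_i\tau_i$. A long memory suits a node whose variance is large relative to its smoothness constant. In ERM these are the nodes with large datasets, because $\sigma_i^2$ grows like $N_i^2$ and $L_i$ only like $N_i$.

We now define the parameters. We may assume $L_c\le\sum_iL_i$. Choose $\mu>0$ so that the truncated constants
\[
\ell_i=\min\{L_i,\mu\sigma_i^2\}\quad\text{satisfy}\quad\sum_{i=1}^n\ell_i=L_c .
\]
This determines the $\ell_i$ uniquely, and $\ell_i=L_i$ for all $i$ if $L_c=\sum_iL_i$. Set
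\begin{equation}\label{defQ}
\kappa_i=\frac{\sigma_i^2}{\ell_i},\qquad
\Lambda_i=\sum_{j:\,\kappa_j\ge\kappa_i}\ell_j,\qquad
Q=\Big(\sum_{i=1}^n\ell_i\Lambda_i^{1/3}\kappa_i^{2/3}\Big)^{3/2}.
\end{equation}
We will take $\tau_i$ proportional to $(\kappa_i/\Lambda_i)^{1/3}$.

\subsection{Comparison with momentum}

Ordinary momentum would use $\va_{i,k}$ in place of $\vm_{i,k}$. If the local gradients drift steadily in one direction, the lags of the $\va_{i,k}$ point the same way and add up. The combination $2\va_{i,k}-\vb_{i,k}$ cancels a steady drift. Its error responds mainly to gradient increments at frequencies near $1/\tau_i$. Nodes with very different memory lengths therefore have errors that are nearly orthogonal over time, even though the gradients are chosen adversarially. Lemma \ref{lem_orth} makes this precise.

\section{Theoretical result}

We work in the bounded-variance model, which is the case $\lambda=0$ of \cite[Assumption 1]{ZY}.

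\begin{assum}\label{as1}
The constants $L_i,L_c,\sigma_i,\Delta$ are positive, $L_c\le\sum_iL_i$, and the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
\item Each $f_i$ is $L_i$-smooth, $f$ is $L_c$-smooth, and $f(0)-\inf f\le\Delta$.
\item The weight matrix satisfies $\rho=\|W-J\|<1$.
\item A query of node $i$ at $\vx$ draws a fresh independent sample and returns a vector with mean $\nabla f_i(\vx)$ and variance at most $\sigma_i^2$.
\end{enumerate}
\end{assum}

Such a matrix $W$ exists for every connected graph. Nothing is assumed about the similarity of the $f_i$. The network enters the upper bound through
\[
L_W=\frac{n\hat L\sqrt\rho}{(1-\rho)^2},\qquad\text{where }\hat L=\Big(\sum_{i=1}^nL_i^2\Big)^{1/2}.
\]

\begin{theorem}[Upper bound]\label{thm_up}
Let Assumption \ref{as1} hold. Run Algorithm \ref{alg} with
\[
h=\sqrt{\frac{QK}{\Delta}},\qquad
\tau_i=h\Big(\frac{\kappa_i}{\Lambda_iQ}\Big)^{1/3},\qquad
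\gamma=\frac{1}{16h+2L_c+8L_W}.
\]
Then
\[
\frac1K\sum_{k=0}^{K-1}\E\|\nabla f(\bar\vx_k)\|^2\le48\sqrt{\frac{Q\Delta}{K}}+\frac{8\sigma^2+(4L_c+16L_W)\Delta}{K}.
\]
\end{theorem}

For the lower bound we allow unlimited communication. A \emph{$K$-round algorithm} is defined in every dimension and knows all the constants. In each round it queries every node at one point, and different nodes may receive different points. These points and the output $\hat\vx$ are arbitrary measurable functions of a random seed and of all answers from earlier rounds.

\begin{theorem}[Lower bound]\label{thm_low}
There is an absolute constant $c>0$ with the following property. For any $n$ and any constants as in Assumption \ref{as1}, let $0<\epsilon^2\le cL_c\Delta$ and
\[
K\le c\,T_\star,\qquad\text{where }T_\star=\frac{Q\Delta}{\epsilon^4}+\frac{\sigma^2+L_c\Delta}{\epsilon^2}.
\]
For every $K$-round algorithm there is a finite-dimensional instance satisfying Assumption \ref{as1}(a),(c) on which $\E\|\nabla f(\hat\vx)\|^2>\epsilon^2$. Its noise is additive and Gaussian, with a law that does not depend on the query.
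\end{theorem}

Let $T_n(\epsilon)$ be the least number of rounds in which a decentralized algorithm on $\cG$ can guarantee $\E\|\nabla f(\hat\vx)\|^2\le\epsilon^2$ for all instances, in all dimensions, with the given constants.

\begin{corollary}[Minimax number of rounds]\label{cor_minimax}
Let $\epsilon^2\le cL_c\Delta$ and $R=\lceil2\ln(4n\hat L/L_c)/(1-\rho)\rceil$. Then
\[
c\,T_\star\le T_n(\epsilon)\le C\Big(T_\star+\frac{\min\{L_W,RL_c\}\Delta}{\epsilon^2}+D_\cG\Big).
\]
On the complete graph, $T_n(\epsilon)=\Theta(T_\star)$.
\end{corollary}

\begin{proof}
The lower bound and the upper bound with $L_W$ follow from the two theorems. For the bound with $RL_c$, spend $R$ rounds on each iteration, replacing $W$ by $W^R$ and each SG by an average of $R$ SGs. This divides $Q$ and $\sigma^2$ by $R$. Since $\rho^{R/2}\le L_c/(4n\hat L)\le1/4$, it also gives $L_{W^R}\le L_c$. Apply Theorem \ref{thm_up} and multiply the number of iterations by $R$. On the complete graph take $W=J$, for which $L_W=0$.
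\end{proof}

\section{Proof of Theorems \ref{thm_up} and \ref{thm_low}}

For the upper bound we split the error of the tracked gradient into lag, noise and consensus error. For the lower bound we construct a function that forces every algorithm to follow many moving targets. We first collect the facts about the filters and about this function.

\subsection{Preliminary lemmas}

Consider sequences that vanish for $k\le0$. Let $(\sD\vu)_k=\vu_k-\vu_{k-1}$. For $\tau>0$, define the commuting causal filters
\[
\sA=(I+\tau\sD)^{-1},\qquad\sE=I-\sA=\tau\sD\sA,\qquad\sB=\sE\sA,\qquad\sH=I-\sE^2=2\sA-\sA^2 .
\]
Note that $\sE^2=\tau\sB\sD$. A subscript on a filter indicates which memory length it uses. The symbol of $\sD$ at frequency $\omega$ is $\zeta=1-e^{-\mathrm i\omega}$. By causality and Parseval's identity, a filter whose symbol has modulus at most $a$ increases $\nk{\cdot}$ by a factor of at most $a$.

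\begin{lemma}\label{lem_filter}
The symbols satisfy $|\sH|\le2$ and $|\sB|\le\min\{\frac12,\tau|\zeta|,(\tau|\zeta|)^{-1}\}$. The squares of the impulse response of $\sH$ sum to at most $2/\tau$. If $\iota$ is the sequence equal to $1$ for $k\ge1$, then $|(\sE^2\iota)_k|\le1$ for all $k$.
\end{lemma}

\begin{proof}
Since $\operatorname{Re}\zeta\ge0$, we have $|1+\tau\zeta|^2\ge1+\tau^2|\zeta|^2$. Hence $|\sE|\le1$ and $|\sB|\le\tau|\zeta|/(1+\tau^2|\zeta|^2)$, which gives the first two claims. The impulse response of $\sA$ is $\tau^k/(1+\tau)^{k+1}$ for $k\ge0$, and its squares sum to $1/(1+2\tau)$. As $\sH=(I+\sE)\sA$, the corresponding sum for $\sH$ is at most $4/(1+2\tau)$. Finally, $\sA$ preserves the set of $[0,1]$-valued sequences. So $\sE\iota$ and $\sA\sE\iota$ take values in $[0,1]$, and $\sE^2\iota$ is their difference.
\end{proof}

The next lemma shows that lags at different time scales add in squares. Its constant does not depend on the number of scales.

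\begin{lemma}\label{lem_orth}
Let $\ell_1,\dots,\ell_m>0$ and $\Lambda_a=\ell_1+\dots+\ell_a$. Suppose that $\tau_b/\tau_a\le(\Lambda_a/\Lambda_b)^{1/3}$ whenever $a\le b$. Then any sequences $\vu_1,\dots,\vu_m$ satisfy
\[
\nk{\sum_{a=1}^m\sE_a^2\vu_a}^2\le4\sum_{a=1}^m\frac{\tau_a^2\Lambda_a}{\ell_a}\nk{\sD\vu_a}^2 .
\]
\end{lemma}

\begin{proof}
Write $\sE_a^2\vu_a=\sB_a(\tau_a\sD\vu_a)$. By causality we may set $\sD\vu_a$ to zero after time $K-1$. Apply Parseval's identity to each realization and the Cauchy--Schwarz inequality at each frequency. It then suffices to show
\begin{equation}\label{bands}
\sum_{a=1}^m\frac{\ell_a}{\Lambda_a}|\sB_a|^2\le4
\end{equation}
at every frequency. The $\tau_a$ are decreasing. Let $b$ be the last index with $\tau_b|\zeta|\ge1$, or $b=0$ if there is none. For $a\le b$, Lemma \ref{lem_filter} gives $|\sB_a|\le\tau_b/\tau_a\le(\Lambda_a/\Lambda_b)^{1/3}$. These indices contribute at most
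\[
\Lambda_b^{-2/3}\sum_{a\le b}\ell_a\Lambda_a^{-1/3}\le\Lambda_b^{-2/3}\int_0^{\Lambda_b}t^{-1/3}\,dt=\frac32 .
\]
For $a>b$ we have $|\sB_a|\le\tau_a/\tau_{b+1}\le(\Lambda_{b+1}/\Lambda_a)^{1/3}$. These indices contribute at most
\[
\Lambda_{b+1}^{2/3}\sum_{a>b}\ell_a\Lambda_a^{-5/3}\le1+\Lambda_{b+1}^{2/3}\int_{\Lambda_{b+1}}^\infty t^{-5/3}\,dt=\frac52 .
\]
This proves \eqref{bands}.
\end{proof}

We turn to the hard function. Fix a smooth non-decreasing function $\varphi$ that equals $0$ on $(-\infty,\frac18]$ and $1$ on $[\frac14,\infty)$. Fix a smooth even function $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac34,\frac34]$ and $0$ outside $(-1,1)$. Let
\[
\bar\chi(u)=\int_{-\infty}^u\chi(t)\,dt,\qquad\pi(\vz)=\frac{\vz}{\sqrt{1+\|\vz\|^2}} .
\]
The construction takes the following data:
\begin{itemize}[leftmargin=16pt]
\item a chain length $M\ge1$ and a block dimension $d_0$;
\item a finite set $\cJ$ of \emph{levels}, with periods $r_j\ge1$ and weights $s_j>0$ such that $\sum_js_j^2=1$;
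\item unit vectors $\vv_t\in\R^{d_0}$ for $1\le t\le M$, called \emph{links};
\item unit vectors $\ve_{j,b}\in\R^{d_0}$ for $j\in\cJ$ and $0\le b\le M$, called \emph{keys}.
\end{itemize}
At level $j$, link $t$ uses the key with index $b_j(t)=\lfloor t/r_j+\frac12\rfloor$. The variable is $\vx=(u,\vq,\vz)$, where $u\in\R$, $\vq=(\vq_j)_{j\in\cJ}$ and $\vz=(\vz_t)_{t=1}^M$, with all blocks in $\R^{d_0}$. For $1\le t\le M$ define
\[
w_t=\langle\vv_t,\pi(\vz_t)\rangle,\qquad\alpha_t=\varphi(w_t),\qquad
\theta_t=\sum_{j\in\cJ}s_j^2\,\varphi\big(\langle\ve_{j,b_j(t)},\pi(\vq_j/s_j)\rangle\big).
\]
Put $\alpha_t=1$ for $t\le0$ and $\alpha_t=0$ for $t>M$. Let
\begin{align*}
U&=\sum_{t\ge1}\bar\chi(u-t)(1-2\alpha_t)+\sum_{t\le0}\bar\chi(t-u),\\
V&=\sum_{t=1}^M\chi\Big(\frac{u-t}{2}\Big)(\alpha_{t-1}+\alpha_{t+1})\,\varphi(\theta_t)\,(1+w_t),\\
G_j&=-s_jr_j\big\langle\vp_j(u),\pi(\vq_j/r_j)\big\rangle,\qquad\text{where }\vp_j(u)=\sum_{b=0}^M\chi(u/r_j-b)\,\ve_{j,b}.
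\end{align*}
The sums in $U$ are locally finite. For a small constant $\delta>0$, set
\begin{equation}\label{hard}
F_0=U-\delta V+\frac\delta8\|\vz\|^2+\frac12\|\vq\|^2,\qquad F=F_0+\sum_{j\in\cJ}G_j .
\end{equation}

The terms have the following roles. Think of link $t$ as found when $\alpha_t=1$. The term $U$ pushes the counter $u$ to a boundary between a found link and a missing one. The term $G_j$ pulls $\vq_j$ toward $s_j\vp_j(u)$, a target that changes once every $r_j$ links. The term $V$ reveals the missing link only if the $\vq_j$ match their keys on levels of sufficient total weight. At an approximately stationary point they must match, and then $V$ contributes a gradient of constant size.

\begin{lemma}\label{lem_hard}
There are positive absolute constants $\delta$, $C_0$, $r_0\ge8$ and $c_0\le1/40$ such that the following hold whenever all $r_j\ge r_0$.
\begin{enumerate}[label=(\alph*),leftmargin=22pt]
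\item $F_0$ is $C_0$-smooth and $G_j$ is $(C_0s_j/r_j)$-smooth.
\item $F(0)\le1$ and $F(\vx)\ge|u|+\|\vq\|-3M-7$. In particular, $F(0)-\inf F\le11M$.
\item Suppose that any two distinct keys have inner product at most $1/20$ in absolute value. Then $\|\nabla F(\vx)\|\ge c_0$ at every $\vx$ with $w_M\le1/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app_hard}.
\end{proof}

\subsection{Proof of Theorem \ref{thm_up}}

Let $\vm_k=\sum_i\vm_{i,k}$. By \eqref{compact} and the initialization, $\sum_i\vy_{i,k}=\vm_k$, and so
\begin{equation}\label{mean}
\bar\vx_{k+1}=\bar\vx_k-\gamma\vm_k .
\end{equation}
All iterates have finite second moments, by induction. For $k\ge1$ define
\[
\vu_{i,k}=\nabla f_i(\bar\vx_k)-\nabla f_i(0),\quad
\vr_{i,k}=\nabla f_i(\vx_{i,k})-\nabla f_i(\bar\vx_k),\quad
\bom_{i,k}=\vg_{i,k}-\nabla f_i(\vx_{i,k}),
\]
and extend these sequences by zero. Let $\bet_{i,0}=\vm_{i,0}-\nabla f_i(0)$. The filter recursions say that the sequence $\vm_{i,k}-\vm_{i,0}$ equals $\sH_i(\vu_i+\vr_i+\bom_i-\iota\,\bet_{i,0})$. Therefore
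\begin{equation}\label{decomp}
\vm_{i,k}=\nabla f_i(0)+(\sH_i\vu_i)_k+(\sH_i\vr_i)_k+\bet_{i,k}\qquad(k\ge0),
\end{equation}
where $\bet_{i,k}=(\sH_i\bom_i)_k+(\sE_i^2\iota)_k\bet_{i,0}$ for $k\ge1$. Summing over the nodes gives
\begin{equation}\label{three}
\vm-\nabla f(\bar\vx)=-\sum_i\sE_i^2\vu_i+\sum_i\bet_i+\sum_i\sH_i\vr_i .
\end{equation}
We bound the three terms in turn. By \eqref{defQ} and the choice of $\tau_i$,
\begin{equation}\label{ident}
\sum_i\tau_i^2\Lambda_i\ell_i=h^2,\qquad\sum_i\frac{\sigma_i^2}{\tau_i}=\frac Qh .
\end{equation}

\emph{Lag.} Nodes with equal $\kappa_i$ have the same $\Lambda_i$ and $\tau_i$. Merge them into groups $a=1,\dots,m$ with $\kappa_1>\dots>\kappa_m$. Let $\ell_a$ and $\vu_a$ be the sums over group $a$. Then $\Lambda_a=\ell_1+\dots+\ell_a$, and the hypothesis of Lemma \ref{lem_orth} holds.

A node in a group $a<m$ has $\kappa_i>1/\mu$, so $\ell_i=L_i$. Hence \eqref{mean} gives $\nk{\sD\vu_a}\le\ell_a\gamma\nk{\vm}$. Lemma \ref{lem_orth} and \eqref{ident} now yield
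\[
\nk{\sum_{a<m}\sE_a^2\vu_a}\le2h\gamma\nk{\vm}.
\]
The functions of the last group sum to $f$ minus the functions of the other groups, so their sum is $2L_c$-smooth. Since $|\sB_m|\le1/2$, we get $\nk{\sE_m^2\vu_m}\le\tau_mL_c\gamma\nk{\vm}$. Moreover,
\[
Q^{2/3}\ge\kappa_m^{2/3}\int_0^{L_c}t^{1/3}\,dt=\tfrac34(\kappa_mL_c^2)^{2/3},
\]
and thus $\tau_mL_c=h(\kappa_mL_c^2/Q)^{1/3}\le2h$. Altogether,
\begin{equation}\label{lag}
\nk{\sum_i\sE_i^2\vu_i}\le4h\gamma\nk{\vm}\le\tfrac14\nk{\vm}.
\end{equation}

\emph{Noise.} By Assumption \ref{as1}(c), the vectors $\bet_{i,0}$ and $\bom_{i,k}$ are pairwise orthogonal in mean square. Lemma \ref{lem_filter} and \eqref{ident} give, for every $k$,
\begin{equation}\label{noise}
\E\Big\|\sum_i\bet_{i,k}\Big\|^2=\sum_i\E\|\bet_{i,k}\|^2\le\nu^2,\qquad\text{where }\nu^2=\frac{2Q}h+\frac{\sigma^2}K .
\end{equation}

\emph{Consensus error.} Let $\tilde X_k=(I-J)X_k$ and $\tilde Y_k=(I-J)Y_k$. Both vanish at $k=0$, and
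\[
\tilde X_{k+1}=(W-J)(\tilde X_k-n\gamma\tilde Y_k),\qquad
\tilde Y_{k+1}=(W-J)\tilde Y_k+(I-J)(M_{k+1}-M_k).
\]
The first recursion gives $(1-\rho)\|\tilde X\|_K\le\rho n\gamma\|\tilde Y\|_K$. In the second, bound the increments of $M_k$ by \eqref{decomp} and \eqref{noise}, using $|\sH_i|\le2$ and $|\zeta|\le2$. This gives
\[
(1-\rho)\|\tilde Y\|_K\le2\hat L\gamma\nk{\vm}+4\hat L\|\tilde X\|_K+2\nu\sqrt K .
\]
With $\beta=n\gamma\hat L\rho/(1-\rho)^2$, the two bounds combine to
\[
\hat L\|\tilde X\|_K\le\beta\big(2\hat L\gamma\nk{\vm}+4\hat L\|\tilde X\|_K+2\nu\sqrt K\big).
\]
We have $\beta\le\gamma L_W\le1/8$ and $\beta\hat L\gamma\le(\gamma L_W)^2\le1/64$. It follows that $\hat L\|\tilde X\|_K\le\frac1{16}\nk{\vm}+\frac12\nu\sqrt K$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cons}
\nk{\sum_i\sH_i\vr_i}\le2\sum_iL_i\nk{\vx_i-\bar\vx}\le2\hat L\|\tilde X\|_K\le\tfrac18\nk{\vm}+\nu\sqrt K .
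\end{equation}

\emph{Descent.} Substituting \eqref{lag}--\eqref{cons} into \eqref{three} gives $\nk{\vm-\nabla f(\bar\vx)}\le\frac38\nk{\vm}+2\nu\sqrt K$. Hence
\[
\nk{\vm-\nabla f(\bar\vx)}^2\le\tfrac12\nk{\vm}^2+8K\nu^2 .
\]
By \eqref{mean}, the smoothness of $f$ and $\gamma L_c\le1/2$,
\[
f(\bar\vx_{k+1})\le f(\bar\vx_k)-\frac\gamma2\|\nabla f(\bar\vx_k)\|^2-\frac\gamma4\|\vm_k\|^2+\frac\gamma2\|\vm_k-\nabla f(\bar\vx_k)\|^2 .
\]
Sum over $0\le k<K$, with $\bar\vx_K$ defined by \eqref{mean}, and take expectations. We obtain
\[
\frac1K\nk{\nabla f(\bar\vx)}^2\le\frac{2\Delta}{\gamma K}+8\nu^2=\frac{32h\Delta}K+\frac{16Q}h+\frac{8\sigma^2+(4L_c+16L_W)\Delta}K .
\]
The choice $h=\sqrt{QK/\Delta}$ completes the proof.\qed

\subsection{Proof of Theorem \ref{thm_low}}

It suffices to prove the lower bound for each of the three terms of $T_\star$ separately. Steps 1--4 treat $Q\Delta/\epsilon^4$ and $L_c\Delta/\epsilon^2$, and Step 5 treats $\sigma^2/\epsilon^2$.

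\medskip\emph{Step 1: the instance.} Replacing each $f_i(\vx)$ by $af_i(b\vx)$, and scaling the constants and $\epsilon$ accordingly, leaves all three terms unchanged. We may therefore assume $L_c=2C_0$ and $\epsilon=c_0/4$. For small $c$, the hypothesis $\epsilon^2\le cL_c\Delta$ gives $\Delta\ge11$. Let $M=\lfloor\Delta/11\rfloor\ge\Delta/22$. We must show that the algorithm fails if $K<M$ or $K\le cMQ$.

For each integer $j$ let
\[
\cV_j=\{i:2^j\le\kappa_i<2^{j+1}\},\qquad\lambda_j=\sum_{i\in\cV_j}\ell_i,\qquad\psi_j=(2^j\lambda_j^2)^{2/3},\qquad\psi=\sum_j\psi_j .
\]
We claim that
\begin{equation}\label{dyadic}
Q\le C\psi^{3/2}.
\end{equation}
To see this, put $x_j=2^{j/2}\lambda_j$ and $\tilde x_j=\sum_{k\ge0}2^{-k/2}x_{j+k}$. For $i\in\cV_j$ we have $\Lambda_i\le2^{-j/2}\tilde x_j$. Therefore
\[
Q^{2/3}\le2^{2/3}\sum_jx_j\tilde x_j^{1/3}\le2\sum_j\tilde x_j^{4/3}\le C\sum_jx_j^{4/3}=C\psi,
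\]
where the last inequality is Minkowski's.

Let $\cJ$ consist of the $j$ with $\cV_j\ne\emptyset$ and $\psi_j\ge\psi\lambda_j^2/(2L_c^2)$. Since $\sum_j\lambda_j^2\le L_c^2$, the sum $\psi'=\sum_{j\in\cJ}\psi_j$ is at least $\psi/2$. For $j\in\cJ$ set
\begin{equation}\label{levels}
s_j=\sqrt{\psi_j/\psi'},\qquad r_j=2r_0L_cs_j/\lambda_j .
\end{equation}
Then $\sum_js_j^2=1$. Also $s_j\ge\lambda_j/(2L_c)$, so $r_j\ge r_0$. Draw all links and keys independently and uniformly from the unit sphere of $\R^{d_0}$. For $i\in\cV_j$ with $j\in\cJ$, let
\[
f_i=\frac{\ell_i}{L_c}F_0+\frac{\ell_i}{\lambda_j}G_j .
\]
The SG of this node is $\nabla f_i$ plus independent Gaussian noise of variance $\sigma_i^2/(2d_0+2)$ in each of the $d_0+1$ coordinates of $(u,\vq_j)$. Every other node has $f_i=(\ell_i/L_c)F_0$ and no noise.

By Lemma \ref{lem_hard}(a), $F_0$ is $(L_c/2)$-smooth and $G_j$ is $(\lambda_j/2)$-smooth. So each $f_i$ is $\ell_i$-smooth, and $\sum_if_i=F$ is $L_c$-smooth. Together with Lemma \ref{lem_hard}(b), this shows that every realization satisfies Assumption \ref{as1}(a),(c).

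Regard the output as a point submitted in round $K+1$, so that a run has $nK+1$ points. Below, $o(1)$ refers to $d_0\to\infty$ with all other parameters fixed. We use the spherical cap bound \cite[Lemma 2.2]{Ball}: for a uniform unit vector $\ve\in\R^{d_0}$ and a fixed $\va$ with $\|\va\|\le1$,
\begin{equation}\label{cap}
\Pr(\langle\ve,\va\rangle>t)\le e^{-d_0t^2/2}\qquad(0<t<1).
\end{equation}
In particular, the hypothesis of Lemma \ref{lem_hard}(c) holds with probability $1-o(1)$. We say that a point
\begin{itemize}[leftmargin=16pt]
\item \emph{hits link $t$} if $w_t>1/8$;
\item \emph{opens link $t$} if $(\alpha_{t-1}+\alpha_{t+1})\varphi(\theta_t)>0$;
\item \emph{hits key $(j,b)$} if $\langle\ve_{j,b},\pi(\vq_j/s_j)\rangle>1/8$.
\end{itemize}

\medskip\emph{Step 2: every link must be opened.} Let $B_t$ be the event that link $t$ is hit, and is not opened in any round before its first hit. Consider a second run, with the same seed and noise, in which $\vv_t$ is replaced by $0$ in all the functions.

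At a point that neither hits nor opens link $t$, the functions $\alpha_t$ and $(\alpha_{t-1}+\alpha_{t+1})\varphi(\theta_t)$ vanish. Their gradients vanish too, because the functions are smooth and nonnegative. The replacement therefore changes no $\nabla f_i$ at such a point. On $B_t$, the two runs submit the same points up to and including the round of the first hit. The points of the second run are independent of $\vv_t$. By \eqref{cap},
\[
\Pr(B_t)\le(nK+1)e^{-d_0/128}=o(1).
\]

Suppose that no $B_t$ occurs and that some link $t\ge2$ is hit. Among the links $t,\dots,M$, let $t'$ be one that is hit earliest. It was opened in an earlier round, at a point with $\alpha_{t'-1}+\alpha_{t'+1}>0$. By the choice of $t'$, this point has $\alpha_{t'+1}=0$. So it hits link $t'-1$, which forces $t'=t$. Thus link $t-1$ is hit in a round before the first hit of link $t$.

Consequently, outside an event of probability $o(1)$,
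\begin{equation}\label{order}
\text{if the output hits link $M$, then $K\ge M$ and every link is opened.}
\end{equation}
Here $K\ge M$ holds because link $1$ cannot be hit before round $2$.

\medskip\emph{Step 3: few keys are hit.} Fix a key $(j,b)$, and let $E$ be the event that it is hit. Record all links and keys, the seed, and the answers from the rounds before the first hit of this key. If there is no hit, record all answers. Let $P$ be the law of this record. Let $P_0$ be its law when the answers are generated with $\ve_{j,b}$ replaced by $0$, while hits are still defined by the true key. The event $E$ is determined by the record. When the answers are generated without the key, the points of the full run are independent of it. Hence $P_0(E)\le(nK+1)e^{-d_0/128}$.

At a point that does not hit the key, the replacement leaves $\nabla F_0$ unchanged, because $\varphi=\varphi'=0$ on $(-\infty,\frac18]$. It changes the mean of an answer only at nodes $i\in\cV_j$. Up to sign, the change is
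\[
\frac{\ell_i}{\lambda_j}\nabla\Big[s_jr_j\,\chi(u/r_j-b)\,\langle\ve_{j,b},\pi(\vq_j/r_j)\rangle\Big].
\]
This vector is supported on the noisy coordinates of node $i$ and has norm at most $Cs_j\ell_i/\lambda_j$. It vanishes unless $|u/r_j-b|<1$. Let $n_{i,b}$ count the queries of node $i$ with $|u/r_j-b|<1$ in the true run. The chain rule for relative entropy, and the formula for two Gaussians with equal covariance, give
\[
\mathrm{KL}(P\,\|\,P_0)\le Cd_0\frac{s_j^2}{\lambda_j^2}\sum_{i\in\cV_j}\frac{\ell_i^2}{\sigma_i^2}\,\E[n_{i,b}] .
\]
Data processing applied to the indicator of $E$ gives
\[
P(E)\big(d_0/128-\ln(nK+1)\big)\le\mathrm{KL}(P\,\|\,P_0)+\ln2 .
\]
Each query is counted for at most two values of $b$, so $\sum_bn_{i,b}\le2K$. Also $\sum_{i\in\cV_j}\ell_i^2/\sigma_i^2\le2^{-j}\lambda_j$. Summing over $b$, we find that the number $Z_j$ of keys hit at level $j$ satisfies
\begin{equation}\label{fewkeys}
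\E[Z_j]\le\frac{CKs_j^2}{2^j\lambda_j}+o(1).
\end{equation}

\medskip\emph{Step 4: counting.} If link $t$ is opened, then $\theta_t>1/8$ at some point. So the levels $j$ whose key $(j,b_j(t))$ is hit have $\sum s_j^2>1/8$. A key of level $j$ is used by at most $r_j+1\le2r_j$ links. If every link is opened, summing over $t$ gives
\[
\frac M8\le\sum_{j\in\cJ}2r_js_j^2Z_j .
\]
By \eqref{levels}, $2^j\lambda_j^2=s_j^3(\psi')^{3/2}$. Markov's inequality, \eqref{fewkeys} and \eqref{dyadic} now give
\begin{align*}
\Pr(\text{every link is opened})
&\le\frac{CK}M\sum_{j\in\cJ}\frac{s_j^5}{2^j\lambda_j^2}+o(1)\\
&=\frac{CK}{M(\psi')^{3/2}}+o(1)\le\frac{CK}{MQ}+o(1).
\end{align*}
If $K<M$ or $K\le cMQ$, this bound and \eqref{order} show that the output hits link $M$ with probability at most $1/4+o(1)$. For large $d_0$, Lemma \ref{lem_hard}(c) yields
\begin{equation}\label{fail}
\Pr\big(\|\nabla F(\hat\vx)\|\ge4\epsilon\big)\ge\tfrac12 .
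\end{equation}
Some realization of the links and keys therefore has $\E\|\nabla F(\hat\vx)\|^2\ge8\epsilon^2$.

\medskip\emph{Step 5: the term $\sigma^2/\epsilon^2$.} This is a standard two-point argument in one dimension. Take $f_i(x)=\ell_ix^2/2+\vartheta x\sigma_i^2/\sigma^2$ with $\vartheta=\pm3\epsilon$, and add Gaussian noise of variance $\sigma_i^2$. The gap is $9\epsilon^2/(2L_c)\le\Delta$. Each round contributes $18\epsilon^2/\sigma^2$ to the relative entropy between the two cases. If $K\le\sigma^2/(36\epsilon^2)$, Pinsker's inequality bounds their total variation distance by $1/2$. For one of the signs, $\vartheta\hat x\ge0$ then holds with probability at least $1/4$. On this event $|f'(\hat x)|\ge3\epsilon$, so $\E|f'(\hat x)|^2>\epsilon^2$.\qed

\begin{remark}[Finite datasets]\label{rem_erm}
The bound $cQ\Delta/\epsilon^4$ also holds for uniform sampling from finite datasets, provided all $N_i$ are large enough in terms of the other parameters. In the instance of Step 1, draw $N_i$ noise vectors $\xi$ for node $i$ in advance. Give sample $\xi$ the loss $(f_i(\vx)+\langle\xi,\vx\rangle)/N_i$, which is $(L_i/N_i)$-smooth. An SG is $N_i$ times the gradient of a uniformly drawn loss.

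Fix $d_0$ and let $\min_iN_i\to\infty$. With probability tending to one, no sample is drawn twice, so the run can be coupled with the Gaussian one. With probability tending to one, the empirical variances are also at most $\sigma_i^2$, and the objective differs from $F$ by a linear function of $(u,\vq)$ with slope at most $\epsilon$. By Lemma \ref{lem_hard}(b), such an instance has gap at most $11M$. By \eqref{fail}, the instance is admissible and the output has gradient norm at least $3\epsilon$ with probability at least $1/3$ for large $N_i$. Some admissible choice of datasets therefore has mean squared gradient at least $3\epsilon^2$.
\end{remark}

\section{Discussion}

\subsection{Network independence of the optimal rate}

The coefficient $Q$ involves neither the graph nor the placement of the nodes in it. By Corollary \ref{cor_minimax}, $T_n(\epsilon)=\Theta(Q\Delta/\epsilon^4)$ as soon as $\epsilon^2\le cL_c\Delta$ and
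\begin{equation}\label{small}
\epsilon^2\le\frac{Q\Delta}{\sigma^2+(L_c+\min\{L_W,RL_c\})\Delta},\qquad\epsilon^4D_\cG\le Q\Delta .
\end{equation}
In this range F-DSGT, with $R$ gossip steps per iteration if $RL_c<L_W$, is within a constant factor of every algorithm with unlimited communication. Network independence in \cite{ZY} is measured against one particular centralized method, whereas here it is measured against the best one. We do not claim that the lower-order network terms are optimal on every graph.

\subsection{Comparison with the centralized SGD}

Call a method \emph{sum-based} if in each round it queries all nodes at a common point and uses only the sum of the answers. This class contains mini-batch SGD with any stepsizes, any gradient accumulation, and any momentum or preconditioning applied to the sum.

\begin{corollary}\label{cor_sum}
If $\epsilon^2\le cL_c\Delta$, every sum-based method needs at least $cL_c\sigma^2\Delta/\epsilon^4$ rounds in the worst case under Assumption \ref{as1}.
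\end{corollary}

\begin{proof}
For a single node with constants $L_c$ and $\sigma$, we have $Q=L_c\sigma^2$. Let $f$ be the hard instance of Theorem \ref{thm_low} for the method, viewed as a single-node algorithm. Give node $i$ the function $(\ell_i/L_c)f$ and independent Gaussian noise with $\sigma_i^2/\sigma^2$ times the original covariance. The sum of the answers has the law of the single-node answer.
\end{proof}

The optimal coefficient satisfies
\begin{equation}\label{Qbounds}
Q\le\min\Big\{L_c\sigma^2,\ \Big(\sum_i\sigma_i\sqrt{L_i}\Big)^2\Big\}.
\end{equation}
The first bound follows from $\Lambda_i\le L_c$ and H\"older's inequality. It is an equality when all $\kappa_i$ coincide, which covers identical nodes and the case where all $L_i\ge L_c$. The second bound follows by inserting $\Lambda_i\sqrt{\kappa_i}\le\sum_j\ell_j\sqrt{\kappa_j}$ into \eqref{defQ}.

\begin{example}
Take $n=2$, $(L_1,\sigma_1^2)=(1,t)$, $(L_2,\sigma_2^2)=(t,1)$ and $L_c=1+t$. Then $L_c\sigma^2\ge1$, while $Q\le4t$ by \eqref{Qbounds}. At high accuracy, the worst-case number of rounds of F-DSGT is smaller than that of every sum-based method by a factor of order at least $1/t$.
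\end{example}

\begin{example}
Take $L_i=4^i$, $\sigma_i^2=4^{-i}$ and $L_c=\sum_iL_i$. Every summand in \eqref{defQ} is of order one, so $Q=\Theta(n^{3/2})$. In comparison, $\sum_iL_i\sigma_i^2=n$ and $(\sum_i\sigma_i\sqrt{L_i})^2=n^2$. Neither of these simpler expressions describes the complexity.
\end{example}

\subsection{Speedup analysis}\label{sec_speed}

We return to ERM. The SG of node $i$ is $N_i$ times the gradient of one sampled loss. Suppose that each loss is $c_l$-smooth and that the gradient of a sampled loss has variance at most $\varsigma^2$. This leads to the following constants. They are those of \cite[Section 5.2]{ZY} without the requirement of equal dataset sizes.

\begin{assum}\label{as2}
$L_i=c_lN_i$, $L_c=c_lN$ and $\sigma_i=\varsigma N_i$. The nodes are numbered so that $p_1\ge\dots\ge p_n$.
\end{assum}

The optimal speedup is $S=T_1(\epsilon)/T_n(\epsilon)$, where $T_1$ refers to a single node with $N$ samples and the same $c_l$, $\varsigma$ and $\Delta$.

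\begin{corollary}[Optimal speedup]\label{cor_speed}
Under Assumption \ref{as2}, on every connected graph and for all sufficiently small $\epsilon$,
\[
c\Big(\sum_{i=1}^ni^{1/3}p_i^2\Big)^{-3/2}\le S\le C\Big(\sum_{i=1}^ni^{1/3}p_i^2\Big)^{-3/2}.
\]
In particular, linear speedup is possible if and only if $\sum_ii^{1/3}p_i^2=O(n^{-2/3})$.
\end{corollary}

The proof is in Appendix \ref{app_speed}. By Remark \ref{rem_erm}, the obstruction occurs for actual ERM problems with large datasets.

By Corollary \ref{cor_sum} and the usual rate of SGD, the best sum-based speedup is of order $1/\sum_ip_i^2$. With batch sizes proportional to $N_i$, as in \cite{ZY}, an iteration is only $1/p_1$ times faster than on one node. Table \ref{tab} evaluates the three expressions. For example, with one share $p=n^{-1/3}$ they are of order $n^{1/3}$, $n^{2/3}$ and $n$.

\begin{table}[ht]
\centering
\caption{Order of the speedup. In the first row, $1/n\le p\le1/2$ and the other nodes share the remaining data equally.}\label{tab}
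\medskip
\begin{tabular}{lccc}
\toprule
Dataset sizes & Proportional batches & Best sum-based & Optimal (F-DSGT)\\
\midrule
$p_1=p$ & $p^{-1}$ & $\min\{n,p^{-2}\}$ & $\min\{n,p^{-3}\}$\\
$p_i\propto i^{-a}$, $0\le a<1/2$ & $n^{1-a}$ & $n$ & $n$\\
$p_i\propto i^{-a}$, $1/2<a<2/3$ & $n^{1-a}$ & $n^{2(1-a)}$ & $n$\\
$p_i\propto i^{-2/3}$ & $n^{1/3}$ & $n^{2/3}$ & $n/(\ln n)^{3/2}$\\
$p_i\propto i^{-a}$, $2/3<a<1$ & $n^{1-a}$ & $n^{2(1-a)}$ & $n^{3(1-a)}$\\
\bottomrule
\end{tabular}
\end{table}

The second factor in \eqref{zy} is not an obstruction at high accuracy. Suppose that the datasets have equal sizes, so that $\sigma_i=\varsigma N/n$, and let the $L_i$ be arbitrary. Then \eqref{Qbounds} gives $Q\le L_c\varsigma^2N^2/n$, so the speedup is at least of order $n$ for small $\epsilon$.

\section{Conclusion}

We determined the minimax number of rounds for non-convex stochastic optimization over nodes with arbitrary smoothness constants and variances. The result is exact up to absolute constants on the complete graph, and on every connected graph at high accuracy. It gives the optimal speedup for unbalanced ERM, which DSGT attains after each node is given its own second-order filter.

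The lower bound is high-dimensional and concerns methods that draw a fresh sample for each query. It does not cover variance reduction that evaluates one sample at several points. The algorithm uses the constants of the problem. Adapting to unknown constants, and finding the exact lower-order network term in this model, are left for future work.

\appendix

\section{Proof of Lemma \ref{lem_hard}}\label{app_hard}

With $R_\vz=\sqrt{1+\|\vz\|^2}$, the Jacobian of $\pi$ is $\pi'(\vz)=I/R_\vz-\vz\vz^{\mathsf T}/R_\vz^3$. Its eigenvalues lie in $[R_\vz^{-3},R_\vz^{-1}]$. Hence
\begin{equation}\label{pi}
\|\pi'(\vz)\|\le1,\qquad\|\pi'(\vz)-I\|\le\tfrac32\|\vz\|^2 .
\end{equation}
Differentiating once more shows that, for a unit vector $\ve$, the function $\langle\ve,\pi(\vz)\rangle$ has value, gradient and Hessian bounded by absolute constants.

\medskip\emph{Part (a).} We have $\|\nabla_{\vq_j}\theta_t\|\le Cs_j$, and the Hessian of $\theta_t$ is block diagonal with blocks of norm at most $C$. Since $\sum_js_j^2=1$, the function $\varphi(\theta_t)$ has bounded value, gradient and Hessian. So does every other factor in $V$. At any point, at most four terms of $V$ contribute to $V$ or its derivatives. Therefore
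\[
0\le V\le16,\qquad|\partial_uV|\le C,\qquad\|\nabla_{\vq_j}V\|\le Cs_j,\qquad\|\nabla^2V\|\le C .
\]
Fix an absolute constant $\delta\le1/16$ so small that
\begin{equation}\label{delta}
\delta|\partial_uV|\le\tfrac18,\qquad\delta\|\nabla_{\vq_j}V\|\le s_j/20 .
\end{equation}
The Hessian of $U$ with respect to $\vz$ is block diagonal with bounded blocks. Moreover,
\begin{equation}\label{dU}
\partial_uU=\sum_{t\in\mathbb Z}\chi(u-t)(1-2\alpha_t).
\end{equation}
Only $t=\lfloor u\rfloor$ and $t=\lfloor u\rfloor+1$ contribute here, and their weights $\chi(u-t)$ sum to at least $1$. The remaining second derivatives of $U$ are thus bounded, and $F_0$ is $C$-smooth. Finally, $G_j$ is $s_jr_j$ times a function of $(u/r_j,\vq_j/r_j)$ with bounded Hessian. This proves (a).

\medskip\emph{Part (b).} We have $F(0)=\bar\chi(0)\le1$. Since $0\le\bar\chi\le2$, we have $U\ge-2M$ everywhere. By \eqref{dU}, $\partial_uU\le-1$ for $u\le0$ and $\partial_uU\ge1$ for $u\ge M+1$. Hence $U\ge|u|-3M-1$. Next, $\delta V\le1$. Also $\|\vp_j\|\le2$ gives $\sum_jG_j\ge-2\sum_js_j\|\vq_j\|\ge-2\|\vq\|$. The claim follows from $\frac12\|\vq\|^2-2\|\vq\|\ge\|\vq\|-\frac92$.

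\medskip\emph{Part (c).} Suppose that $w_M\le1/8$ and $\|\nabla F(\vx)\|<c_0$, where $c_0\le1/40$ is fixed at the end. We derive a contradiction in three steps.

\emph{The counter is next to a missing link.} The hypothesis on the keys gives $\|\vp_j(u)\|\le3/2$. We have
\begin{equation}\label{dq}
\nabla_{\vq_j}F=\vq_j-s_j\pi'(\vq_j/r_j)\vp_j(u)-\delta\nabla_{\vq_j}V .
\end{equation}
By \eqref{pi} and \eqref{delta}, $\|\vq_j\|\le\|\nabla_{\vq_j}F\|+1.55s_j$, and so $\|\vq\|\le2$. It follows that
\[
\Big|\sum_j\partial_uG_j\Big|\le C\sum_j\frac{s_j\|\vq_j\|}{r_j}\le\frac{2C}{r_0}\le\frac18
\]
for a sufficiently large absolute constant $r_0\ge8$. Together with \eqref{delta}, this gives $|\partial_uU|<1/2$.

By \eqref{dU}, the two numbers $\alpha_{\lfloor u\rfloor}$ and $\alpha_{\lfloor u\rfloor+1}$ cannot both exceed $3/4$, and cannot both be below $1/4$. Label the two indices $t,t'$ so that $\alpha_t\le\alpha_{t'}$. Then $\alpha_t\le3/4$ and $\alpha_{t'}\ge1/4$. The first inequality gives $t\ge1$. Since $\alpha_k=0$ for $k\ge M$, the second gives $t'\le M-1$. We conclude that
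\begin{equation}\label{front}
1\le t\le M,\qquad|u-t|\le1,\qquad w_t<\tfrac14,\qquad\alpha_{t-1}+\alpha_{t+1}\ge\tfrac14 .
\end{equation}

\emph{This link is open.} Call a level $j$ good if $\|\nabla_{\vq_j}F\|\le s_j/20$. The other levels have $\sum s_j^2\le400c_0^2\le1/4$. For a good level, $\|\vq_j\|\le2s_j$, and hence $\|\vq_j/r_j\|\le1/4$. By \eqref{pi}, \eqref{delta} and \eqref{dq},
\[
\|\vq_j/s_j-\vp_j(u)\|\le\tfrac1{20}+\tfrac3{32}\cdot\tfrac32+\tfrac1{20}\le\tfrac14 .
\]
Since $|u/r_j-b_j(t)|\le\frac12+\frac18$, the key $\ve=\ve_{j,b_j(t)}$ has coefficient $1$ in $\vp_j(u)$. At most one other key is present, so $\langle\ve,\vp_j(u)\rangle\ge0.95$. Therefore
\[
\langle\ve,\pi(\vq_j/s_j)\rangle\ge\frac{0.7}{\sqrt5}>\frac14 .
\]
Summing over the good levels gives $\theta_t\ge3/4$, so $\varphi(\theta_t)=1$.

\emph{An open missing link has a large gradient.} View $U-\delta V$ as a function of $w_t$, with the other quantities fixed, and let $-\beta$ be its derivative. Every contribution to $\beta$ is nonnegative, because $\varphi'\ge0$ and $1+w_k\ge0$ for all $k$. By \eqref{front}, the $t$-th term of $V$ alone contributes at least $\delta/4$. Thus $\delta/4\le\beta\le C$.

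Write $w=w_t$ and $R_t=\sqrt{1+\|\vz_t\|^2}$. The gradient of $F$ with respect to $\vz_t$ is
\[
\vg=-\beta\Big(\frac{\vv_t}{R_t}-\frac{w\vz_t}{R_t^2}\Big)+\frac\delta4\vz_t .
\]
The vector in parentheses is $\pi'(\vz_t)\vv_t$ and has norm at most $1$. Since $\|\vg\|\le1$, we get $R_t\le R_0$ for the absolute constant $R_0=1+4(1+C)/\delta$. Using $\langle\vv_t,\vz_t\rangle=wR_t$, we compute
\[
\langle\vg,\vv_t\rangle=-\frac{\beta(1-w^2)}{R_t}+\frac\delta4wR_t,\qquad
\langle\vg,w\vz_t-R_t\vv_t\rangle=\beta\Big(1-w^2-\frac{w^2}{R_t^2}\Big)-\frac\delta4w .
\]
If $w<-1/2$, the first identity gives $\|\vg\|\ge\delta/8$. If $-1/2\le w<1/4$, the right side of the second is at least $\beta/2-\delta/16\ge\delta/16$. As $\|w\vz_t-R_t\vv_t\|\le2R_0$, this gives $\|\vg\|\ge\delta/(32R_0)$. Both cases contradict $\|\nabla F(\vx)\|<c_0$ for $c_0=\delta/(32R_0)$.\qed

\section{Proof of a result in Section \ref{sec_speed}}\label{app_speed}

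We prove Corollary \ref{cor_speed}. Under Assumption \ref{as2}, $\ell_i=L_i$ and $\kappa_i=\varsigma^2N_i/c_l$. Hence
\[
Q=c_l\varsigma^2N^3A^{3/2},\qquad\text{where }A=\sum_ip_i^{5/3}\Big(\sum_{j:\,p_j\ge p_i}p_j\Big)^{1/3}.
\]
For a single node, $A=1$. Once $\epsilon$ is small enough for \eqref{small} to apply to both problems, $S=\Theta(A^{-3/2})$. It remains to compare $A$ with $B=\sum_ii^{1/3}p_i^2$.

The inner sum in $A$ is at least $ip_i$, so $A\ge B$. For the converse, let $P_i=p_1+\dots+p_i$. Consider a maximal group of equal $p_i$, over which the partial sums increase from $x$ to $y$. Then
\[
\sum_{i\text{ in the group}}p_iP_i^{1/3}\ge\int_x^yt^{1/3}\,dt\ge\tfrac34(y-x)y^{1/3}.
\]
Multiply by the common value of $p_i^{2/3}$, sum over the groups, and apply H\"older's inequality. This gives
\[
A\le\tfrac43\sum_ip_i^{5/3}P_i^{1/3}\le\tfrac43B^{5/6}\Big(\sum_ii^{-5/3}P_i^2\Big)^{1/6}.
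\]
The last sum is bounded by a weighted Hardy inequality, which we verify directly. The Cauchy--Schwarz inequality gives $P_i^2\le3i^{1/3}\sum_{k\le i}k^{2/3}p_k^2$, and $\sum_{i\ge k}i^{-4/3}\le4k^{-1/3}$. Hence $\sum_ii^{-5/3}P_i^2\le12B$, and $B\le A\le3B$.\qed

\end{document}
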